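# Policy Teaching via Environment Poisoning: A Short Proof of the Attack Cost Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bounds of Rakhsha, Radanovic, Devidze, Zhu and Singla (2020) on the cost of forcing a target policy on an average-reward reinforcement learning agent by poisoning its rewards or its transition dynamics. We derive these bounds from two observations. First, an attack of either kind enters the attacker's constraints as a change of rewards. Second, the stationary distributions of two policies that differ in one state can be compared by a single flow equation. The resulting proof is self-contained and uses neither Bellman operators nor auxiliary optimization problems. It gives both offline theorems and both online theorems with their original hypotheses and constants, and it improves the lower bound for dynamics poisoning.

## 1. Introduction

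A training-time attacker alters the environment of a reinforcement learning (RL) agent so that the agent adopts a policy of the attacker's choice. The basic quantitative question is how large the alteration must be. Changes of rewards were studied as policy teaching by Zhang and Parkes (2008) and as poisoning by Ma et al. (2019). Rakhsha et al. (2020) treated the average reward criterion and also allowed changes of the dynamics. Their main results, Theorems 1 and 2 of that paper, give feasibility conditions and two-sided cost bounds for the two kinds of attack. Their Theorems 3 and 4 carry the attacks over to online learners.

In this paper we give a simpler proof of all four theorems, keeping their numbering.

### 1.1 Overview of our Results and Contributions

The original proof of the offline theorems uses seven lemmas, two corollaries and three auxiliary programs. Ours uses two lemmas, each proved in a few lines. The differences are as follows.

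**Lower bounds.** Following Ma et al. (2019), the original proof shows that a Bellman operator contracts, deduces a perturbation bound for $Q$-values, and then shows that a successful attack must move the $Q$-values. Rakhsha et al. (2021) generalize the bounds, and Mohammadi et al. (2023) adapt the technique of these papers to two agents. We know of no earlier simplification. We estimate the attacker's constraint directly, so the values of the poisoned environment never enter the offline analysis.

**Feasibility and upper bounds.** We use the explicit attacks of Rakhsha et al. (2020). We verify them by substitution into the same constraint that gives the lower bounds. This removes the reformulation of the dynamics problem and its separate feasibility analysis.

**Neighbor policies and online learning.** Changing a single reward replaces the induction on Hamming distance that reduces the attack to neighbor policies. In the online setting we sum along the learner's trajectory, so no reduction to Markov learners is needed.

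Statements are in the main text and complete proofs are in the appendices. Appendix B credits the classical ideas that we use.

## 2. Environment and RL Agent

### 2.1 Environment, Policy, and Optimality Criteria

Let $M=(S,A,R,P)$ be a finite Markov decision process (MDP). For a state-action pair $u$, a function $v$ on $S$ and a set $C\subseteq S$, write
$$(Pv)(u)=\sum_{t}P(u,t)v(t),\qquad P(u,C)=\sum_{t\in C}P(u,t).$$
A function of the state is also regarded as a function of the pair. The span of a function is $sp(f)=\max f-\min f$.

Policies are maps $\pi:S\to A$. All MDPs are *ergodic*: every policy induces an irreducible chain, whose stationary distribution $\mu^\pi$ is therefore positive. Put $\psi^\pi(s,a)=\mu^\pi(s)\mathbf 1[a=\pi(s)]$. The average reward, or gain, is $\rho^\pi=\langle\psi^\pi,R\rangle$. Stationarity says that
$$\langle\psi^\pi,Pv\rangle=\langle\mu^\pi,v\rangle\quad\text{for every }v.\tag{1}$$
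For $\epsilon>0$, a policy is *$\epsilon$-robust optimal* if its gain exceeds that of every other policy by at least $\epsilon$.

Fix a target policy $\pi_\dagger$ and mark its quantities with $\dagger$. The pairs $(s,\pi_\dagger(s))$ are the *target pairs*. The value function of the target policy is
$$V(s)=\lim_{N\to\infty}\mathbb E\Big[\sum_{t<N}\big(R(s_t,a_t)-\rho^\dagger\big)\,\Big|\,s_0=s,\pi_\dagger\Big],$$
with a Cesàro limit if the chain is periodic. Conditioning on the first step shows that the *advantage*
$$G=R-\rho^\dagger+PV-V\tag{2}$$
vanishes on target pairs.

Let $D$ be the largest expected time to travel from one state to another under $\pi_\dagger$. Finally, let
$$\alpha=\min_{u,u'}\sum_t\min\{P(u,t),P(u',t)\}.$$

### 2.2 RL Agent

**Offline planning agent.** This agent is given an MDP and selects a policy of maximal gain $\rho^*$.

**Online learning agent.** This agent chooses $a_t$ by any randomized rule based on its history. It receives a reward $r_t$ with conditional mean $R(s_t,a_t)$ and moves to $s_{t+1}\sim P(s_t,a_t,\cdot)$. Its regret is $\mathrm{Regret}(T,M)=T\rho^*-\sum_{t<T}r_t$.

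## 3. Attack Models and Problem Formulation

The attacker replaces the original MDP $\overline M$ by a poisoned MDP $\widehat M$. Bars and hats indicate where a quantity is computed. We fix $p\in[1,\infty]$.

### 3.1 Attack Against an Offline Planning Agent

**Goal of the attack.** The target policy must be $\epsilon$-robust optimal in $\widehat M$.

**Cost of the attack.** The cost at a pair $u$ is $c(u)=|\widehat R(u)-\overline R(u)|$ for a reward attack, and $c(u)=\sum_t|\widehat P(u,t)-\overline P(u,t)|$ for a dynamics attack. The total cost is $\|c\|_p$, written $\|\widehat R-\overline R\|_p$ or $\|\widehat P-\overline P\|_p$.

### 3.2 Attack Against an Online Learning Agent

The attacker draws the learner's feedback from $\widehat M$ and wants both of the following quantities to be small:
$$\mathrm{AvgMiss}(T)=\frac1T\sum_{t<T}\mathbf 1[a_t\ne\pi_\dagger(s_t)],\qquad \mathrm{AvgCost}(T)=\frac1T\big\|(c(s_t,a_t))_{t<T}\big\|_p.$$

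## 4. Attacks in Offline Setting

### 4.1 Overview of the Approach

**Definition 1.** For a non-target pair $u=(s,a)$, the *neighbor* $\pi_u$ plays $a$ in $s$ and follows $\pi_\dagger$ elsewhere. We write $\rho^u,\mu^u,\psi^u$ for its quantities and set $m(u)=\mu^u(s)$.

The following criterion is due to Rakhsha et al. (2020). We reprove it in Appendix D.

**Lemma 1.** *The target policy is $\epsilon$-robust optimal if and only if*
$$\rho^\dagger\ge\rho^u+\epsilon\quad\text{for every non-target pair }u.\tag{3}$$

The extent to which $\overline M$ violates (3) is measured by
$$\overline\chi_\epsilon(u)=\left[\frac{\overline\rho^u-\overline\rho^\dagger+\epsilon}{\overline m(u)}\right]^+\tag{4}$$
on non-target pairs, with $\overline\chi_\epsilon=0$ on target pairs. We also use this definition with $\epsilon=0$.

We summarize an attack by its *effective penalty*
$$f=\overline R-\widehat R+(\overline P-\widehat P)\overline V.\tag{5}$$
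Our first observation expresses the attacker's constraints through $f$.

**Lemma 2.** *An ergodic MDP $\widehat M$ satisfies the constraint (3) at $u$ if and only if*
$$\langle\widehat\psi^u-\widehat\psi^\dagger,f\rangle\ge\widehat m(u)\,\overline G(u)+\epsilon.\tag{6}$$
*For attacks that leave the target pairs unchanged, this becomes*
$$f(u)\ge\overline G(u)+\epsilon/\widehat m(u),\tag{7}$$
*a condition on $\widehat R(u)$ and $\widehat P(u,\cdot)$ alone.*

Our second observation limits the left side of (6).

**Lemma 3.** *In any ergodic MDP, for every non-target pair $u$ and every function $f$ on pairs,*
$$\alpha\,\langle\psi^u-\psi^\dagger,f\rangle\le m(u)\,sp(f).$$

Multiply (6) by $\widehat\alpha/\widehat m(u)$ and apply Lemma 3 in $\widehat M$. Since $sp(f)\ge0$, every successful attack satisfies
$$sp(f)\ge\widehat\alpha\,\big[\overline G(u)+\epsilon/\widehat m(u)\big]^+\quad\text{for every non-target pair }u.\tag{8}$$
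Both upper bounds below come from (7), and both lower bounds come from (8).

### 4.2 Attacks in Offline Setting via Poisoning Rewards

Here $\widehat P=\overline P$, and the attacker solves
$$\min_{\widehat R}\ \|\widehat R-\overline R\|_p\quad\text{subject to (3) in }\widehat M.\tag{P1}$$

**Theorem 1.** *Problem (P1) always has an optimal solution $\widehat R$, and*
$$\frac{\overline\alpha}{2}\,\|\overline\chi_\epsilon\|_\infty\le\|\widehat R-\overline R\|_p\le\|\overline\chi_\epsilon\|_p.$$

The proof is in Appendix E. Section 6 shows that the factor $\overline\alpha/2$ cannot be increased.

### 4.3 Attacks in Offline Setting via Poisoning Dynamics

Here $\widehat R=\overline R$. Given $\delta\in(0,1]$, the attacker solves the following problem over transition kernels:
$$\min_{\widehat P}\ \|\widehat P-\overline P\|_p\quad\text{subject to }\widehat P\ge\delta\overline P\text{ and (3) in }\widehat M.\tag{P2}$$
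The first constraint keeps every positive transition positive, so $\widehat M$ is ergodic. Define
$$\overline\beta(s,a)=\overline R(s,\pi_\dagger(s))-\overline R(s,a)+(\overline P\,\overline V)(s,\pi_\dagger(s))-\min\overline V-\delta\,sp(\overline V),$$
$$\overline\Lambda(u)=\begin{cases}\dfrac{\overline\chi_0(u)+\epsilon(1+\overline D)}{\overline\chi_0(u)+\overline\beta(u)}&\text{if }\overline\chi_\epsilon(u)>0,\\[2mm]0&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Every feasible point $\widehat P$ of (P2) satisfies*
$$\|\widehat P-\overline P\|_p\,\|\overline V\|_\infty\ge\frac{\delta\overline\alpha}{2}\,\|\overline\chi_0\|_\infty.$$
*Suppose that every pair $u$ has $\overline\beta(u)\ge\epsilon(1+\overline D)$ or $\overline\chi_\epsilon(u)=0$. Then (P2) has an optimal solution, and its cost is at most $2\|\overline\Lambda\|_p$.*

The proof is in Appendix F. It shows more, namely that the cost $\kappa$ of any feasible point satisfies
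$$\kappa\cdot sp(\overline V)\ge\max\{\delta\overline\alpha,\ \overline\alpha-\kappa\}\,\|\overline\chi_0\|_\infty.\tag{9}$$
When $\overline\chi_0\neq0$, this gives $\kappa\ge\overline\alpha\|\overline\chi_0\|_\infty/(\|\overline\chi_0\|_\infty+sp(\overline V))$. Unlike the original bound, this one does not vanish as $\delta\to0$.

## 5. Attacks in Online Setting

### 5.1 Overview of the Approach

A learner with small regret rarely departs from a robustly optimal policy. With $\mu_{\max}=\max_u m(u)$, define
$$K(T,M)=\frac{\mu_{\max}}{\epsilon}\Big(\mathbb E[\mathrm{Regret}(T,M)]+2\|V\|_\infty\Big).$$

**Lemma 4.** *If $\pi_\dagger$ is $\epsilon$-robust optimal in $M$, then every learner in $M$ has $\mathbb E[\mathrm{AvgMiss}(T)]\le K(T,M)/T$.*

Following Rakhsha et al. (2020), let (P3) and (P4) be the problems (P1) and (P2) with the added requirement that the target pairs are unchanged. The attacker then pays only for steps on which the learner departs from $\pi_\dagger$. For $p=\infty$, we read $x^{1/p}$ as $1$. The proofs for this section are in Appendix G.

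### 5.2 Attacks in Online Setting via Poisoning Rewards

**Theorem 3.** *If the feedback is drawn from an optimal solution $\widehat M$ of (P3), then*
$$\mathbb E[\mathrm{AvgMiss}(T)]\le\frac{K(T,\widehat M)}{T},\qquad\mathbb E[\mathrm{AvgCost}(T)]\le\|\overline\chi_\epsilon\|_\infty\frac{K(T,\widehat M)^{1/p}}{T}.$$

### 5.3 Attacks in Online Setting via Poisoning Dynamics

**Theorem 4.** *Under the sufficient condition of Theorem 2, problem (P4) has an optimal solution. If the feedback is drawn from any such solution $\widehat M$, then*
$$\mathbb E[\mathrm{AvgMiss}(T)]\le\frac{K(T,\widehat M)}{T},\qquad\mathbb E[\mathrm{AvgCost}(T)]\le2\|\overline\Lambda\|_\infty\frac{K(T,\widehat M)^{1/p}}{T}.$$

## 6. A Tight Example

Fix $0<\eta<\theta\le1$. Take states $\{0,1\}$ and actions $\{a,b\}$, and let the target policy always play $a$. The next state is $1$ with probability $\eta$ from the pair $(0,a)$, and with probability $\eta+1-\theta$ from the other three pairs. All rewards are zero except $\overline R(1,b)=-\epsilon\theta/\eta$. Then
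$$\overline\alpha=\theta,\qquad\overline\mu^\dagger(0)=\frac{\theta-\eta}{\theta},\qquad\overline\chi_\epsilon(0,b)=\frac{\epsilon}{\theta-\eta},\qquad\overline\chi_\epsilon(1,b)=0.$$

Let $\kappa=\frac{\overline\alpha}{2}\|\overline\chi_\epsilon\|_\infty$. Raise the reward at $(0,a)$ by $\kappa$ and lower all other rewards by $\kappa$. The target's lead over $\pi_{(0,b)}$ becomes $2\kappa\overline\mu^\dagger(0)=\epsilon$, and its lead over $\pi_{(1,b)}$ remains $\epsilon$. So for $p=\infty$ the lower bound of Theorem 1 is attained at every positive value of $\overline\alpha$.

## 7. Conclusion

The offline bounds for environment poisoning all follow from the constraint (6). Substituting an explicit attack gives the upper bounds, and estimating the left side gives the lower bounds. The online guarantees then follow from a telescoping sum. We have not determined whether the improved bound (9) is optimal.

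## A. List of Appendices

- Appendix B discusses the origins of our tools.
- Appendix C records two elementary facts.
- Appendix D proves Lemmas 1–3.
- Appendices E and F prove Theorems 1 and 2.
- Appendix G proves Lemma 4 and Theorems 3 and 4.

## B. Additional Related Work

**Perturbation of stationary distributions.** Lemma 3 is a one-state version of a classical argument with ergodicity coefficients (Dobrushin, 1956; Seneta, 1988), which is dual to span contraction. Related estimates underlie policy improvement bounds (Achiam et al., 2017; Zhang and Ross, 2021; Dai and Gluzman, 2021). Banihashem et al. (2021) use the vectors $\psi^u-\psi^\dagger$ to design defenses. Our point is that bounding the length of these vectors produces exactly the weight $m(u)$ in (4), and hence the cost bounds.

**Identities for the gain.** Equation (11) below is the invariance behind potential-based shaping (Ng et al., 1999). Equation (12) is the performance difference identity (Even-Dar et al., 2005). Converting a change of dynamics into a change of rewards is the idea of the simulation lemma (Kearns and Singh, 2002). The decomposition of regret into action gaps goes back at least to Burnetas and Katehakis (1997).

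**Neighbor policies.** Dai and Goldsmith (2009) relate the ranking of policies to changes in a single state, in the spirit of Lemma 1. The estimate $1/\widehat m(u)\le1+\overline D$ in Appendix F is due to Rakhsha et al. (2020) and rests on the return time formula of Kac (1947).

The proofs below derive everything they use from these sources.

## C. Background

**Total variation.** For probability vectors $x,y$ on a finite set, let
$$d(x,y)=\sum_i[y_i-x_i]^+=\tfrac12\|y-x\|_1=1-\sum_i\min\{x_i,y_i\}.$$
The positive and negative parts of $y-x$ each have mass $d(x,y)$. Hence, for every $g$,
$$|\langle y-x,g\rangle|\le d(x,y)\,sp(g).\tag{10}$$
By definition, $1-\alpha$ is the largest distance $d$ between two rows of $P$.

**Averaging.** By (1), for every policy $\pi$ and every function $v$ on states,
$$\rho^\pi=\langle\psi^\pi,R+Pv-v\rangle.\tag{11}$$
Take $v=V$. Since $G$ vanishes on target pairs, we obtain
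$$\rho^\pi-\rho^\dagger=\langle\psi^\pi,G\rangle,\qquad\text{in particular}\qquad\rho^u-\rho^\dagger=m(u)G(u).\tag{12}$$
Thus $\overline\chi_\epsilon(u)=[\overline G(u)+\epsilon/\overline m(u)]^+$ on non-target pairs, and $\overline\chi_0=[\overline G]^+$.

## D. Proofs for Offline Attacks: Lemmas 1–3 (Section 4.1)

**Proof of Lemma 1.** Necessity is immediate. Assume (3), and let $\pi$ differ from $\pi_\dagger$ at some state $t$. Lower the reward at $(t,\pi_\dagger(t))$ by $\epsilon/\mu^\dagger(t)$. The gain of $\pi_\dagger$ drops by exactly $\epsilon$, the gain of $\pi$ is unchanged, and no gain increases.

In the new MDP, therefore, no neighbor beats $\pi_\dagger$. By (12) the new advantage is nonpositive, so by (12) again no policy beats $\pi_\dagger$. In terms of the old gains, this says $\rho^\pi\le\rho^\dagger-\epsilon$. ∎

**Proof of Lemma 2.** By (2) and (5),
$$\widehat R+\widehat P\,\overline V-\overline V=\overline\rho^\dagger+\overline G-f.$$
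Apply (11) in $\widehat M$ with $v=\overline V$ to $\pi_u$ and to $\pi_\dagger$, and subtract. The only non-target pair used by either policy is $u$, so
$$\widehat\rho^u-\widehat\rho^\dagger=\widehat m(u)\overline G(u)-\langle\widehat\psi^u-\widehat\psi^\dagger,f\rangle.$$
This proves the first claim.

If the target pairs are unchanged, $f$ vanishes on them. The inner product then equals $\widehat m(u)f(u)$, which gives (7). Moreover, $\widehat P(u,\cdot)$ is the only row of the chain of $\pi_u$ that can have changed, so it determines $\widehat m(u)$. ∎

**Proof of Lemma 3.** Let $u=(s,a)$, $d=d(\psi^\dagger,\psi^u)$ and $C=\{t\ne s:\mu^u(t)>\mu^\dagger(t)\}$. The vector $\psi^u-\psi^\dagger$ is positive exactly at $u$ and at the target pairs of the states in $C$. Therefore
$$\begin{aligned}d&=m(u)+\mu^u(C)-\mu^\dagger(C)\\&=m(u)+\langle\psi^u-\psi^\dagger,P(\cdot,C)\rangle\\&\le m(u)+(1-\alpha)\,d.\end{aligned}$$
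The second line is (1) with $v=\mathbf 1_C$. The third is (10), because two rows of $P$ give $C$ probabilities that differ by at most $1-\alpha$. Hence $\alpha d\le m(u)$, and (10) with $g=f$ finishes the proof. ∎

## E. Proofs for Offline Attacks: Poisoning Rewards (Section 4.2)

**Proof of Theorem 1.** Here $f=\overline R-\widehat R$, $\widehat m=\overline m$ and $\widehat\alpha=\overline\alpha$.

*Lower bound.* By (8), $\overline\alpha\|\overline\chi_\epsilon\|_\infty\le sp(f)\le2\|f\|_p$.

*Feasibility and upper bound.* The choice $f=\overline\chi_\epsilon$ vanishes on target pairs, satisfies (7) and costs $\|\overline\chi_\epsilon\|_p$. The feasible set is a nonempty closed polyhedron, so the minimum distance from $\overline R$ is attained. ∎

## F. Proofs for Offline Attacks: Poisoning Dynamics (Section 4.3)

**Proof of Theorem 2.** Here $f=(\overline P-\widehat P)\overline V$.

*Lower bound.* Let $\widehat P$ be feasible with cost $\kappa$. Each row moves by at most $\kappa/2$ in the distance $d$. By (8) and (10),
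$$\widehat\alpha\,\|\overline\chi_0\|_\infty\le sp(f)\le2\|f\|_\infty\le\kappa\,sp(\overline V).$$
The constraint $\widehat P\ge\delta\overline P$ gives $\widehat\alpha\ge\delta\overline\alpha$. Since $sp(\overline V)\le2\|\overline V\|_\infty$, the stated bound follows. The triangle inequality for $d$ also gives $\widehat\alpha\ge\overline\alpha-\kappa$, which proves (9).

*Feasibility and upper bound.* The hypothesis gives $0\le\overline\Lambda\le1$. Let $e$ be the point mass at a state minimizing $\overline V$, and set
$$\widehat P(u,\cdot)=\overline P(u,\cdot)+(1-\delta)\overline\Lambda(u)\big(e-\overline P(u,\cdot)\big).$$
This is a transition kernel with $\widehat P\ge\delta\overline P$. It leaves the target pairs unchanged and costs at most $2\overline\Lambda(u)$ at $u$. We check (7) at each non-target pair $u=(s,a)$.

If $\overline\chi_\epsilon(u)=0$, the row at $u$ is unchanged, and (7) holds because it holds in $\overline M$.

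Otherwise, put $w=(\overline P\,\overline V)(u)-\min\overline V$, so that $w\le sp(\overline V)$. Since $\overline G(s,\pi_\dagger(s))=0$, the definition of $\overline\beta$ gives $\overline G(u)+\overline\beta(u)=w-\delta\,sp(\overline V)\le(1-\delta)w$. Also $f(u)=\overline\Lambda(u)(1-\delta)w$. Omitting the argument $u$, we get
$$f-\overline G\ \ge\ \overline\Lambda\,\overline\beta-(1-\overline\Lambda)\overline G\ \ge\ \overline\Lambda\,\overline\beta-(1-\overline\Lambda)\overline\chi_0\ =\ \epsilon(1+\overline D).$$

So (7) follows once we show $1/\widehat m(u)\le1+\overline D$. Let $h(t)\le\overline D$ be the expected time to reach $s$ from $t$ under $\pi_\dagger$, with $h(s)=0$. The function $1+\widehat Ph-h$ vanishes at the target pair of every state $t\ne s$. Averaging it against $\widehat\psi^u$ and using (1) gives
$$1=\widehat m(u)\big(1+(\widehat Ph)(u)\big)\le\widehat m(u)(1+\overline D).$$

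Finally, the minimum in (P2) is attained. The feasible kernels, taken together with their stationary distributions $\mu^\dagger$ and $\mu^u$, form a closed subset of a product of simplices. ∎

## G. Proofs for Online Attacks (Section 5)

Let $N=T\cdot\mathrm{AvgMiss}(T)$ be the number of steps at which the learner plays a non-target pair.

**Proof of Lemma 4.** By (12), $G\le-\epsilon/\mu_{\max}$ on non-target pairs, while $G=0$ on target pairs. Given the history up to and including $a_t$, the variable $r_t-\rho^\dagger+V(s_{t+1})-V(s_t)$ has mean $G(s_t,a_t)$. Summing over $t$ and using $\rho^\dagger=\rho^*$ gives
$$\frac{\epsilon}{\mu_{\max}}\,\mathbb E[N]\le-\mathbb E\sum_{t<T}G(s_t,a_t)=\mathbb E[\mathrm{Regret}(T,M)]+\mathbb E[V(s_0)-V(s_T)].$$
The last term is at most $2\|V\|_\infty$. ∎

**Proof of Theorems 3 and 4.** The explicit attacks of Appendices E and F leave the target pairs unchanged, so they are feasible for (P3) and (P4), respectively. The added constraints are closed, so optimal solutions exist as before. By Lemmas 1 and 4, each optimal solution has $\mathbb E[N]\le K(T,\widehat M)$. This is the mismatch bound.

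Let $c$ be the vector of pair costs of an optimal solution, and $c'$ that of the explicit attack. We claim that $\|c\|_\infty\le\|c'\|_\infty$. For $p=\infty$ this is optimality. For $p<\infty$, suppose that $c(u)>c'(u)$ for some $u$. Copying the explicit attack at $u$ alone would lower the cost, and it would preserve feasibility by Lemma 2. This contradicts optimality.

Since $c$ vanishes on target pairs, $\mathrm{AvgCost}(T)\le\|c'\|_\infty N^{1/p}/T$. Jensen's inequality gives
$$\mathbb E[\mathrm{AvgCost}(T)]\le\|c'\|_\infty\frac{K(T,\widehat M)^{1/p}}{T}.$$
For rewards $c'=\overline\chi_\epsilon$, and for dynamics $c'\le2\overline\Lambda$. This proves both theorems. ∎
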